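\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,parskip,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\bm{M}}
\renewcommand{\H}{\bm{H}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ones}{\bm{1}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\card}{Card}
\DeclareMathOperator{\spr}{SpR}
\DeclareMathOperator{\Ent}{Ent}
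\DeclareMathOperator{\Id}{Id}

\begin{document}

\title[Large deviations and condensation for Hawkes processes]{Large Deviations and Condensation for Nonlinear Hawkes Processes with Positive Links of Subcritical Linear Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60F10, 60G55, 60J80}
\keywords{Nonlinear Hawkes process, Large deviations, Condensation, Poisson cluster, Laplace domain, Multitype branching process}

\begin{abstract}
We study multitype nonlinear Hawkes processes started from an empty history. The link functions are positive, and they and their logarithms are Lipschitz. They may grow linearly, provided that the branching process defined by their slopes at infinity is subcritical. For arbitrary integrable interaction functions, of either sign, we prove a large deviation principle for the empirical field jointly with any nonnegatively weighted number of points. If the interaction functions have a bounded, nonincreasing, integrable majorant, the rate function of the empirical field is an entropy. If moreover they are nonnegative and the links are asymptotically linear, we obtain the principle for the whole vector of counts. Its rate function has a second term, the support function of a Laplace domain of Poisson clusters. This term produces condensation in a class of single-type processes with a high threshold, and it changes the rate function even for a linear process with two types.
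\end{abstract}

\maketitle

\section{Introduction}

Hawkes processes \cite{Hawkes} are point processes in which each point modifies the rate of later points. In the linear model the contributions of past points add up, and the process is a superposition of independent Poisson clusters \cite{HO}. In the nonlinear model of Br\'emaud and Massouli\'e \cite{BM}, their sum is passed through a link function $\Phi$. This allows for thresholds, saturation and inhibition, but destroys the cluster representation. The usual stability condition requires Lipschitz links and a spectral radius smaller than one, so it allows $\Phi$ to grow linearly.

Leblanc \cite{Leblanc24,Leblanc25} showed that this spectral condition yields exponential moments, however slowly the interaction functions decay. In \cite{Leblanc25} he also described the Laplace domain $E$ of a multitype Poisson Bienaym\'e-Galton-Watson (BGW) tree, that is, the set of nonnegative weights for which the total progeny has a finite exponential moment. For nonlinear processes these results give upper bounds, by comparison with a linear process. They raise two questions. Do the probabilities of large deviations have an exact exponential rate? Does the boundary of $E$ mean anything for the nonlinear process itself?

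For linear processes with one type, the large deviation principle (LDP) is due to Bordenave and Torrisi \cite{BT}. Large deviations of multitype linear processes are studied in \cite{KLM}, through the Laplace transform of the total progeny. For nonlinear processes, Zhu \cite{Zhu14} proved a process-level LDP for one type, a continuous decreasing positive interaction function, and an increasing Lipschitz link that is \emph{sublinear}, meaning that $\Phi(x)/x\to0$. His treatment of Markovian nonlinear models \cite{Zhu15} also assumes sublinear growth. Cattiaux, Colombani and Costa \cite{CCC} use renewal theory for the link $(\mu+x)^+$ with a compactly supported signed interaction function. Moderate deviations were recently obtained by Wang and Zhu \cite{WZ}. To our knowledge, no general LDP was available for nonlinear links of linear growth, even with one type.

Linear growth changes the nature of the problem. With a sublinear link, it is superexponentially unlikely that order $T$ points fall in a time $o(T)$. With linear growth such a burst can have probability $e^{-O(T)}$, so it competes with ordinary deviations while remaining invisible in the empirical field. We obtain three groups of results. All of them concern processes with empty history and positive links of subcritical growth, with $\Phi$ and $\log\Phi$ Lipschitz.

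\textbf{Existence of the large deviation principle.}
Theorem \ref{thm:exist} gives an LDP, with a convex rate function, for the empirical field together with any nonnegatively weighted count. It applies in particular to the number of points of one given type. The interaction functions are only assumed integrable, and no sign, monotonicity or contraction is required.

\textbf{The rate function and the Laplace domain.}
When the interaction functions have a bounded, nonincreasing, integrable majorant, Theorem \ref{thm:rate} identifies the rate function of the empirical field as an entropy $\Ent$. If in addition they are nonnegative and the links are asymptotically linear, the cost of observing the field $Q$ and the vector of rates $x$ is
\[
\Ent(Q)+\sup_{u\in D}\,u\cdot\big(x-m(Q)\big).
\]
Here $m(Q)$ is the vector of intensities of $Q$, and $D$ is a Laplace domain of Poisson clusters whose nonnegative part is exactly $E$. For a nonnegatively weighted count, the boundary of $E$ therefore gives the price of each unit that escapes into bursts.

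\textbf{Condensation.}
The second term matters. Theorem \ref{thm:cond} considers one type, a bounded nonincreasing interaction function with a finite first moment, and a monotone link with a high threshold, such as $\log(1+e^{x-b})$ for large $b$. The rate function is then affine beyond a finite rate, and larger deviations place a positive fraction of the points in a vanishing fraction of the time. With several types, bursts may also be placed at the very end of the observation window. Proposition \ref{prop:end} shows that, for this reason, the Legendre transform of the total progeny functional need not be the rate function of a \emph{linear} process. It also shows that the vector of counts may satisfy no LDP at all if a link has no slope at infinity.

Several ideas are classical. Gluing finite blocks is the method of Ruelle \cite{Ruelle} and Lanford \cite{Lanford}. The use of exponential martingales and of the ergodic theorem at process level follows Donsker and Varadhan \cite{DV} and Zhu \cite{Zhu14}. For independent variables or increments, rate functions with an additional singular term appear in \cite{LS,LN}, and the word condensation is borrowed from the study of zero-range processes \cite{GSS}.

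Section \ref{sec:set} fixes the model and the assumptions. Sections \ref{sec:exist}, \ref{sec:rate} and \ref{sec:cond} treat the three topics above in turn. Appendix \ref{app} collects standard tools and proves exponential tightness.

\section{Settings}\label{sec:set}

Let $\M=\{1,\dots,M\}$ be the set of types. A configuration is a locally finite counting measure $\omega=(\omega^i)_{i\in\M}$ on $\M\times\R$. It is \emph{simple} if no two of its points, counted with multiplicity, have the same time. We write $\omega(I)$ for the vector of counts in $I\subset\R$, and $\card(\omega)=\omega(\R)$.

\subsection{Nonlinear Hawkes processes}

Let $h_{ij}:\R_+\to\R$ be Borel and integrable, and let $\Phi_j:\R\to(0,\infty)$. Put
\begin{equation}\label{eq:int}
X^j_t(\omega)=\sum_{i\in\M}\int_{(-\infty,t)}h_{ij}(t-s)\,\omega^i(ds),\qquad \lambda^j_t(\omega)=\Phi_j\big(X^j_t(\omega)\big).
\end{equation}
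The Hawkes process $N$ is the simple point process with no point in $(-\infty,0]$ and with intensities $\lambda_t^j(N)$ for $t>0$. We write $N_T=N([0,T])$. Define
\[
a_j^{\pm}=\limsup_{x\to\pm\infty}\frac{\Phi_j(x)}{|x|},\qquad k_{ij}=a_j^+h_{ij}^++a_j^-h_{ij}^-,\qquad \H=\big(\|k_{ij}\|_{L^1}\big)_{i,j\in\M},
\]
where $h^\pm$ are the positive and negative parts of $h$. We use the following assumptions, where $\spr$ is the spectral radius. The first is in force throughout the paper.
\begin{itemize}
\item[(A1)] The functions $\Phi_j$ and $\log\Phi_j$ are Lipschitz, and $\spr(\H)<1$.
\item[(A2)] The function $\bar h=\sum_{i,j}|h_{ij}|$ has a bounded, nonincreasing, integrable majorant.
\item[(A3)] The $h_{ij}$ are nonnegative, and $\Phi_j(x)/x$ has a limit $a_j$ as $x\to+\infty$. Then $k_{ij}=a_jh_{ij}$.
\end{itemize}
When the $h_{ij}$ are nonnegative, we specify the links on $\R_+$ only and extend them by a constant.

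\begin{remark}
Assumption (A1) holds under the contraction condition of \cite{BM} if the links are bounded away from zero. It also covers the logistic link with any interaction functions, and the link $\log(1+e^{x-b})$ with arbitrarily strong inhibition and subcritical excitation. It does not cover $(\mu+x)^+$ with inhibition, since that intensity can vanish.
\end{remark}

\subsection{Poisson clusters and their Laplace domain}

Let $G^i$ be the Poisson cluster with a root of type $i$ born at time $0$, in which an individual of type $j$ born at time $s$ has children of type $j'$ at rate $k_{jj'}(t-s)$. Its genealogy is a subcritical Poisson BGW tree with mean matrix $\H$. For $u\in\R^{\M}$ and $t\ge0$, set
\begin{equation}\label{eq:defv}
\L_i(u)=\log\E\big[e^{u\cdot\card(G^i)}\big],\qquad v_i(t)=v_i(t;u)=\log\E\big[e^{u\cdot G^i([0,t])}\big].
\end{equation}
Conditioning on the first generation gives, with values in $(-\infty,\infty]$,
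\begin{equation}\label{eq:volt}
v_i(t)=u_i+\sum_{j}\int_0^tk_{ij}(s)\big(e^{v_j(t-s)}-1\big)\,ds .
\end{equation}
In particular $v$ is bounded below.

\begin{definition}
Let $E=\{u\in\R_+^{\M}\mid \max_i\L_i(u)<\infty\}$, and let
\[
D=\Big\{u\in\R^{\M}\ \Big|\ \max_i\sup_{t\ge0}v_i(t;u)<\infty\Big\},\qquad J(y)=\sup_{u\in D}u\cdot y .
\]
\end{definition}

By monotone convergence, $D\cap\R_+^{\M}=E$. Decreasing a coordinate of $u\in D$ keeps it in $D$. Since $\spr(\H)<1$, the set $E$ contains all sufficiently small nonnegative vectors \cite[Theorem 3.1]{Leblanc25}. Thus $0$ is interior to $D$, and $J$ has compact level sets.

\subsection{Empirical field and entropy}

Let $\Omega$ be the space of configurations with the vague topology, and let $\sigma_t\omega=\omega(t+\cdot)$. The set $\mathcal P(\Omega)$ of probability measures carries the weak topology. We metrize it by $d(Q,Q')=\sum_{n\ge1}2^{-n}|Q(F_n)-Q'(F_n)|$. Here $(F_n)$ is a convergence determining sequence of continuous functions $\Omega\to[0,1]$ which are \emph{local}, that is, depend only on a bounded interval. The empirical field is
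\[
R_T(\omega)=\frac1T\int_0^T\delta_{\sigma_t(\omega_{|[0,T]})}\,dt,\qquad R_T=R_T(N).
\]

For a stationary $Q$, let $m(Q)=\E_Q[\omega([0,1])]$. If this vector is finite, then $X_0^j$ and $\lambda_0^j$ are well defined and integrable under $Q$, and the Palm measures
\[
Q_0^j(F)=\E_Q\Big[\int_{[0,1]}F(\sigma_t\omega)\,\omega^j(dt)\Big]
\]
are finite. Let $\mathcal F_-$ be the $\sigma$-field generated by the points in $(-\infty,0)$. Let $\ell(q,\lambda)=q\log(q/\lambda)-q+\lambda$, with $\ell(0,\lambda)=\lambda$ and $\ell(q,0)=\infty$ for $q>0$. Then
\begin{equation}\label{eq:young}
\ell(q,\lambda)=\sup_{\gamma\in\R}\big\{q\gamma-\lambda(e^\gamma-1)\big\},
\end{equation}
so $\ell$ is nonnegative, positively homogeneous and subadditive.

\begin{definition}
Suppose that $Q$ is stationary and carried by simple configurations, that $m(Q)$ is finite, and that each $Q^j_0$ has a density $q^j$ with respect to $Q$ on $\mathcal F_-$. We then set
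\[
\Ent(Q)=\sum_j\E_Q\big[\ell(q^j,\lambda^j_0)\big].
\]
In all other cases we set $\Ent(Q)=\infty$.
\end{definition}

By Campbell's formula, $q^j_t=q^j(\sigma_t\omega)$ is the stochastic intensity of $\omega^j$ under $Q$; see \cite[Chapter 1]{BB}. So $\Ent$ is the multitype form of the functional in \cite{Zhu14}.

\subsection{Notation}

We write $|\cdot|$ for the $\ell^1$ norm on $\R^{\M}$, and $\ones=(1,\dots,1)$. The letter $C$ denotes constants that may change from line to line. All LDPs are at speed $T$, and a rate function is \emph{good} if its level sets are compact. The Legendre transform of $I$ is $I^*$. Finally,
\[
r(t)=\int_t^\infty\bar h(s)\,ds,\qquad \rho(\omega,L)=\sum_i\int_{[0,L]}r(L-s)\,\omega^i(ds).
\]
The \emph{residual} $\rho(\omega,L)$ measures the total influence of the points of $[0,L]$ after time $L$.

\section{Existence of the large deviation principle}\label{sec:exist}

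\subsection{Main result for integrable interaction functions}

\begin{theorem}\label{thm:exist}
Assume (A1), and let $w\in\R_+^{\M}$. Then $(R_T,\,w\cdot N_T/T)$ satisfies an LDP in $\mathcal P(\Omega)\times\R$ with a good convex rate function $I_w$.
\end{theorem}

\begin{remark}
Two obstacles prevent a direct subadditivity argument. A burst in one block may fall exactly where the influence of earlier blocks is large. We avoid this by displacing the blocks at random. A burst at the end of a block may also have a macroscopic influence on the next one. We avoid this by cutting slightly earlier or slightly later, which is where $w\ge0$ is used.
\end{remark}

\subsection{Proof of Theorem \ref{thm:exist}}

A \emph{block} is a pair $(L,A)$, where $A$ is a Borel set of finite simple configurations on $[0,L]$ such that $\P(A):=\P(N_{|[0,L]}\in A)>0$.

\begin{lemma}\label{lem:glue}
There is a constant $C$, depending only on the links, with the following property. Let $\eps,\delta,K>0$, let $(L_k,A_k)_{k\le n}$ be blocks, and let $T\ge(1+\eps)\sum_kL_k$. Suppose that $|\card(\omega)|\le KL_k$ on $A_k$ for $k\le n$, and that $\rho(\omega,L_k)\le\delta L_k$ on $A_k$ for $k<n$. Then one can place successive intervals of lengths $L_1,\dots,L_n$ in $[0,T]$, the last one ending at $T$, so that
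\[
\P(B)\ge\exp\Big(-C\Big(T-\sum_kL_k\Big)-C\Big(1+\frac K\eps\Big)\delta T\Big)\prod_k\P(A_k).
\]
Here $B$ is the event that, for each $k$, the points of $N$ in the $k$-th interval form the translate of an element of $A_k$, and that $N$ has no other point in $[0,T]$.
\end{lemma}

\begin{proof}
Take adjacent slots of lengths $(1+\eps)L_k$, starting at $0$. Place the $k$-th interval at distance $\tau_k\in[0,\eps L_k]$ from the start of the $k$-th slot. Then translate everything to the right so that the last interval ends at $T$.

Given $\omega_k\in A_k$, let $\omega$ be the resulting configuration. Let $e(t)$ be the sum of $\bar h(t-s)$ over the points $s$ of the intervals that end before $t$. Then $\int_0^Te\le\sum_{k<n}\rho(\omega_k,L_k)\le\delta T$. In the $k$-th interval, $X_t(\omega)$ differs by at most $e(t)$ from the value produced by $\omega_k$ alone. Outside the intervals, $|X_t(\omega)|\le e(t)$. Since $\Phi_j$ and $\log\Phi_j$ are Lipschitz, the densities \eqref{eq:dens} satisfy
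\begin{equation}\label{eq:glue}
p_T(\omega)\ge\exp\Big(-C\Big(T-\sum_kL_k\Big)-C\delta T-CW\Big)\prod_kp_{L_k}(\omega_k),
\end{equation}
where $W$ is the sum of $e(t)$ over the points $t$ of $\omega$.

The quantity $W$ is not affected by the final translation, so we compute it before translating. Let the $\tau_k$ be independent and uniform. Let $e_k(t)$ be the sum of $\bar h(t-s)$ over the points $s$ of the first $k-1$ intervals. Given $\tau_1,\dots,\tau_{k-1}$, the mean contribution of the $k$-th interval to $W$ is at most
\[
\frac{KL_k}{\eps L_k}\int_{k\text{-th slot}}e_k(t)\,dt .
\]
These integrals add up to at most $\sum_{k<n}\rho(\omega_k,L_k)$. Hence the mean of $W$ over $\tau$ is at most $K\delta T/\eps$, for every choice of the $\omega_k$.

By Fubini's theorem there is a deterministic $\tau$ for which the mean of $W$ under $\bigotimes_k\P(\cdot\mid A_k)$ is at most $K\delta T/\eps$. For this $\tau$, integrate \eqref{eq:glue} over $A_1\times\dots\times A_n$ and apply Jensen's inequality.
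\end{proof}

\begin{definition}
Let $\A$ be the set of triples $(Q,x,c)\in\mathcal P(\Omega)\times\R^{\M}\times\R$ for which there are blocks $(L,A_L)$, along some sequence $L\to\infty$, such that
\begin{equation}\label{eq:att}
\begin{gathered}
\sup_{\omega\in A_L}\Big(d(R_L(\omega),Q)+\Big|\frac{\card(\omega)}L-x\Big|+\frac{\rho(\omega,L)}L\Big)\to0,\\
\liminf\frac1L\log\P(A_L)\ge-c .
\end{gathered}
\end{equation}
\end{definition}

\begin{proposition}\label{prop:att}
The set $\A$ is closed and convex. For each of its elements, there are blocks $(L,A_L)$ for all large real $L$ such that \eqref{eq:att} holds as $L\to\infty$.
\end{proposition}

\begin{proof}
Closedness follows from a diagonal argument. Let $(Q,x,c)$ and $(Q',x',c')$ belong to $\A$, so that $c,c'\ge0$. Let $s\in[0,1]$, $K=1+|x|+|x'|$ and $\eps\in(0,1)$. Choose blocks $(L,A)$ and $(L',A')$ for the two triples, with $L,L'\ge1/\eps$ and with all errors in \eqref{eq:att} at most $\eps^2$. For large $T$, apply Lemma \ref{lem:glue} with $\delta=\eps^2$ to
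\[
\Big\lfloor\frac{sT}{(1+\eps)L}\Big\rfloor\text{ copies of }(L,A)\quad\text{and}\quad\Big\lfloor\frac{(1-s)T}{(1+\eps)L'}\Big\rfloor\text{ copies of }(L',A').
\]
The resulting event $B$ has probability at least $\exp(-(sc+(1-s)c'+O(\eps))T)$. On $B$ we have $\rho(N,T)\le\eps^2T$ and $N_T/T=sx+(1-s)x'+O(\eps)$. There are at most $\eps T$ blocks, and the gaps have total length $O(\eps)T$. Hence, for each $n$, we have on $B$
\[
R_T(F_n)=sQ(F_n)+(1-s)Q'(F_n)+O(\eps),
\]
with a constant depending on $n$. Letting $\eps\to0$ slowly as $T\to\infty$ gives \eqref{eq:att} for the convex combination, along all real lengths $T$. The case $s=1$ is the last assertion.
\end{proof}

We now prove the theorem with the convex function
\[
I_w(Q,y)=\inf\{c\mid (Q,x,c)\in\A\text{ for some }x\text{ with }w\cdot x=y\}.
\]
By Lemmas \ref{lem:local} and \ref{lem:tight}, it suffices to prove local lower and upper bounds at each $(Q,y)$. The lower bound is contained in Proposition \ref{prop:att}.

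Suppose that the upper local exponent at $(Q,y)$ equals $-c>-\infty$. There are then $T_n\to\infty$ and events $B_n$ of probability at least $e^{-(c+o(1))T_n}$ on which $(R_{T_n},w\cdot N_{T_n}/T_n)\to(Q,y)$ uniformly. By Lemma \ref{lem:tight}, we may also require that $|N_{2T_n}|\le KT_n$ on $B_n$, for a large constant $K$.

Let $U_n$ be either $[T_n,T_n+\sqrt{T_n}]$ or $[T_n-\sqrt{T_n},T_n]$. Since $r$ decreases to zero, on $B_n$ we have
\[
\frac1{\sqrt{T_n}}\int_{U_n}\rho(N,L)\,dL\le KT_n\,\frac1{\sqrt{T_n}}\int_0^{\sqrt{T_n}}r(t)\,dt=o(T_n).
\]
By Fubini's theorem and Markov's inequality, there is a deterministic $L_n\in U_n$ such that $\rho(N,L_n)=o(T_n)$ uniformly on a subset of $B_n$ of probability at least $\P(B_n)/2$. The vector $N_{L_n}$ takes at most $(KT_n+1)^M$ values there, and we keep the most likely one. Along a subsequence, this value divided by $L_n$ converges. Finally, $d(R_{L_n},R_{T_n})\to0$ uniformly.

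The two choices of $U_n$ thus give $(Q,x^+,c)\in\A$ and $(Q,x^-,c)\in\A$. Since $t\mapsto w\cdot N_t$ is nondecreasing, $w\cdot x^-\le y\le w\cdot x^+$. Convexity of $\A$ gives $I_w(Q,y)\le c$, which is the local upper bound. \qed

\section{The rate function and the Laplace domain}\label{sec:rate}

\subsection{Main result on the rate function}

\begin{theorem}\label{thm:rate}
Assume (A1) and (A2).
\begin{enumerate}
\item The empirical field $R_T$ satisfies an LDP with good convex rate function $\Ent$.
\item If (A3) also holds, then $(R_T,N_T/T)$ satisfies an LDP in $\mathcal P(\Omega)\times\R^{\M}$ with good convex rate function
\[
\mathcal I(Q,x)=\Ent(Q)+J\big(x-m(Q)\big),
\]
where $\mathcal I(Q,x)=\infty$ if $\Ent(Q)=\infty$.
\end{enumerate}
\end{theorem}

Under (A1)--(A3), the contraction principle gives an LDP for $N_T/T$ with good convex rate function $I(x)=\min_Q\mathcal I(Q,x)$.

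\begin{corollary}\label{cor}
Assume (A1)--(A3).
\begin{enumerate}
\item For $w\in\R_+^{\M}$, let $\theta_c(w)=\sup\{\theta\ge0\mid\theta w\in E\}$. With the convention $\infty\cdot0=0$,
\[
I_w(Q,y)=\Ent(Q)+\theta_c(w)\big(y-w\cdot m(Q)\big)
\]
if $\Ent(Q)<\infty$ and $y\ge w\cdot m(Q)$, and $I_w(Q,y)=\infty$ otherwise.
\item The set $D$ is closed and convex. The limit $\Lambda(u)=\lim_T\frac1T\log\E[e^{u\cdot N_T}]$ is $+\infty$ for $u\notin D$. For $u$ in the interior $\mathring D$, it exists, is finite, and equals
\[
\sup\{u\cdot m(Q)-\Ent(Q)\mid \Ent(Q)<\infty\}.
\]
Moreover $I(x)=\sup_{u\in\mathring D}\{u\cdot x-\Lambda(u)\}$.
\item If $\Phi_j(x)=\mu_j+x$ with $\mu_j>0$, then $\Lambda(u)=\sum_j\mu_j(e^{\L_j(u)}-1)$ on $\mathring D$.
\end{enumerate}
\end{corollary}

\begin{remark}
By \cite[Theorem 3.1]{Leblanc25}, a nonnegative $u$ belongs to $E$ exactly when the equation $z=u+\H(e^z-\ones)$ has a nonnegative solution. So $\theta_c(w)$ depends only on $\H$ and $w$. For one type and $\H=\alpha\in(0,1)$, it gives
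\begin{equation}\label{eq:uc}
\theta_c(1)=u_c:=\log(1/\alpha)-(1-\alpha).
\end{equation}
For sublinear links, $D=\R^{\M}$ and the second term forces $x=m(Q)$. One then recovers the formula of \cite{Zhu14}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:rate}: the upper bound}

We test the process against an exponential supermartingale. It uses a local function of the past at ordinary times, and the solution of \eqref{eq:volt} during bursts.

\begin{proposition}\label{prop:upper}
Under (A1), the upper local exponent of $(R_T,N_T/T)$ at $(Q,x)$ is at most $-\Ent(Q)$. If (A3) also holds, it is at most $-\mathcal I(Q,x)$.
\end{proposition}

\begin{proof}
Call a sequence of simple configurations $\omega_n$ on $[0,T_n]$ \emph{approximating} if $T_n\to\infty$ and $(R_{T_n}(\omega_n),\card(\omega_n)/T_n)\to(Q,x)$. Recall $Z_g$ from \eqref{eq:mart}. Suppose that bounded predictable processes $g$, possibly depending on $T$, satisfy $\liminf Z_g(\omega_n)/T_n>c$ along every approximating sequence. Then $Z_g\ge cT$ whenever $T$ is large and $(R_T,N_T/T)$ is close enough to $(Q,x)$. Markov's inequality bounds the local exponent by $-c$.

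If no approximating sequence exists, the exponent is $-\infty$. Otherwise $Q$ is stationary, and $m(Q)\le x$ coordinatewise by lower semicontinuity. We assume this from now on.

Fix $\eta>0$. Choose continuous $\tilde h_{ij}$ with compact support in $(0,\infty)$ and $\|h_{ij}-\tilde h_{ij}\|_{L^1}\le\eta$, nonnegative under (A3). Define $\tilde X$ and $\tilde\lambda$ from $\tilde h$ as in \eqref{eq:int}. For every finite $\omega$,
\begin{equation}\label{eq:trunc}
\int_\R\big(|X_t-\tilde X_t|+|\lambda_t-\tilde\lambda_t|\big)(\omega)\,dt\le C\eta\,|\card(\omega)|,
\end{equation}
and similarly $\E_Q|\lambda_0-\tilde\lambda_0|\le C\eta|x|$. Choose $A\ge1$ beyond the supports of the $\tilde h_{ij}$, such that $Q$-almost surely no two points are at distance $A$. The last requirement excludes only countably many values. For an integer $K$, call a time $t$ \emph{calm} if $|\omega([t-A,t))|\le K$, and let $\chi_t$ be the indicator of this event. A simple configuration has at most $K+1$ calm points in any interval of length $A$.

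\emph{Case 1: $Q$ is not carried by simple configurations.} Let $2\kappa>0$ be the $Q$-probability that two points share a time in $(0,1)$. Let $U$ be the set of configurations that have at most $K$ points in $[-A,1]$ and at least two points in some open subinterval of $(0,1)$ of length $\delta$. It is open. For $K$ large, $Q(U)\ge\kappa$ for every $\delta\in(0,1)$. Take
\[
g^j_t=B\,\chi_t\,\ind\{|\omega([t-\delta,t))|\ge1\},\qquad B>0 .
\]
If $\sigma_t\omega_n\in U$, then $\omega_n$ has a point in $(t,t+1)$ at which $g=B$. The sum of $g$ over the points of $\omega_n$ is therefore at least $BT_nR_{T_n}(\omega_n)(U)$. The set $\{g\ne0\}$ has Lebesgue measure at most $\delta|\card(\omega_n)|$, and $\tilde\lambda$ is bounded on it by a constant $C_{\eta,K}$. By \eqref{eq:trunc},
\[
\liminf Z_g(\omega_n)/T_n\ge B\kappa-Ce^B|x|\,(\eta+\delta C_{\eta,K}).
\]
Choosing successively $B$, $\eta$, $K$ and $\delta$ makes this arbitrarily large.

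\emph{Case 2: $Q$ is carried by simple configurations.} Let $\gamma$ be a test function as in Lemma \ref{lem:dual}. Under (A3), let $u\in D$ and $v=v(\cdot\,;u)$. Without (A3), let $u=0$ and $v=0$. Take
\[
g^j_t=\chi_t\,\gamma_j(\sigma_t\omega)+(1-\chi_t)\,v_j(T-t).
\]
Write $Z_g=Z^c+Z^b$ for the contributions of calm times and of the other times, and split $\omega=\omega^c+\omega^b$ in the same way. Below, the constants in $O(\eta)$ do not depend on $K$ or $n$, and $o_K(1)$ tends to $0$ as $K\to\infty$ with $\eta$ fixed.

Consider the local functionals
\[
\int_{[0,1]}\chi_t\,\omega^j(dt),\qquad\int_{[0,1]}\chi_t\gamma_j(\sigma_t\omega)\,\omega^j(dt),\qquad\chi_0\tilde\lambda^j_0(e^{\gamma_j}-1).
\]
They are bounded on simple configurations and $Q$-almost surely continuous. Their integrals against $R_{T_n}(\omega_n)$ thus converge to their integrals against $Q$. Boundary effects involve at most $K+1$ calm points. Using \eqref{eq:trunc} and dominated convergence in $K$, we obtain
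\begin{align}
\liminf_n\frac{Z^c(\omega_n)}{T_n}&\ge\sum_j\Big(Q_0^j(\gamma_j)-\E_Q\big[\lambda_0^j(e^{\gamma_j}-1)\big]\Big)-O(\eta)-o_K(1),\label{eq:calm}\\
\lim_n\frac{\card(\omega_n^b)}{T_n}&=x-m(Q)+o_K(1).\label{eq:mass}
\end{align}
If $v=0$, then $Z^b=0$, and the first assertion follows from Lemma \ref{lem:dual}.

Assume now (A3), so that $|\Phi_j(z)-a_jz|\le C_\eta+\eta z$ for $z\ge0$. We have the identity
\[
(1-\chi_t)\tilde X_t(\omega)-\tilde X_t(\omega^b)=(1-\chi_t)\tilde X_t(\omega^c)-\chi_t\tilde X_t(\omega^b).
\]
Together with \eqref{eq:trunc}, it gives
\[
\frac1{T_n}\int_0^{T_n}\big|(1-\chi_t)\lambda^j_t(\omega_n)-a_jX_t^j(\omega_n^b)\big|\,dt\le O(\eta)+R_{T_n}(\omega_n)(F),
\]
where
\[
F(\omega)=C_\eta(1-\chi_0)+a_j(1-\chi_0)\tilde X^j_0(\omega^c)+a_j\chi_0\tilde X^j_0(\omega^b).
\]
The functional $F$ is again bounded on simple configurations and $Q$-almost surely continuous. It tends to $0$ as $K\to\infty$ and is dominated by $C_\eta+a_j\tilde X_0^j(\omega)$. Hence $\lim_nR_{T_n}(\omega_n)(F)=o_K(1)$.

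Since $v$ is bounded, we may therefore replace $(1-\chi_t)\lambda_t^j$ by $a_jX^j_t(\omega^b_n)$ in $Z^b$. For any finite configuration $\xi$ on $[0,T]$, Fubini's theorem and \eqref{eq:volt} give
\begin{equation}\label{eq:exact}
\sum_j\int v_j(T-t)\,\xi^j(dt)-\sum_j\int_0^Ta_jX^j_t(\xi)\big(e^{v_j(T-t)}-1\big)\,dt=u\cdot\card(\xi).
\end{equation}
With \eqref{eq:mass}, this yields $\liminf Z^b(\omega_n)/T_n\ge u\cdot(x-m(Q))-O(\eta)-o_K(1)$. Add \eqref{eq:calm}, let $K\to\infty$ and then $\eta\to0$, and take the supremum over $\gamma$ and $u$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}: the lower bound}

We first treat stationary behaviour.

\begin{proposition}\label{prop:stat}
Assume (A1) and (A2). If $\Ent(Q)<\infty$, then $(Q,m(Q),\Ent(Q))\in\A$.
\end{proposition}

\begin{proof}
Let $\omega$ have law $Q$, and let $\Gamma_L$ be the logarithm of the ratio of two densities at $\omega_{|[0,L]}$: its conditional density given $\mathcal F_-$, and $p_L$. By \eqref{eq:dens} and (A1),
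\[
\Gamma_L=\sum_j\Big(\int_{[0,L]}\log\frac{q^j_t}{\lambda^j_t(\omega)}\,\omega^j(dt)-\int_0^L\big(q^j_t-\lambda_t^j(\omega)\big)\,dt\Big)+\Delta_L,
\]
where
\[
|\Delta_L|\le C\sum_j\int_{[0,L]}e(t)\,\big(\omega^j(dt)+dt\big),\qquad e(t)=\sum_i\int_{(-\infty,0)}\bar h(t-s)\,\omega^i(ds).
\]
By (A2) and dominated convergence, $e$ is almost surely bounded and tends to $0$. So $\Delta_L=o(L)$ almost surely. The main term of $\Gamma_L$ is an integrable stationary additive functional with mean $L\Ent(Q)$. By Birkhoff's theorem,
\[
\big(R_L(\omega),\ \omega([0,L])/L,\ \Gamma_L/L\big)\longrightarrow\zeta\quad\text{almost surely},
\]
where the random triple $\zeta$ has mean $(Q,m(Q),\Ent(Q))$. Also $\E_Q[\rho(\omega,L)]=|m(Q)|\int_0^Lr=o(L)$.

Let $(Q',x',c')$ lie in the support of the law of $\zeta$, and let $\eta>0$. Let $A_L$ be the set of simple configurations on $[0,L]$ for which the three errors in the first line of \eqref{eq:att}, relative to $(Q',x')$, are at most $\eta$. Changing measure conditionally on $\mathcal F_-$ gives
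\[
\P(A_L)\ge e^{-(c'+\eta)L}\,Q\big(\omega_{|[0,L]}\in A_L,\ \Gamma_L\le(c'+\eta)L\big).
\]
The last probability is bounded away from zero as $L\to\infty$. Hence $(Q',x',c')\in\A$, and so $\zeta\in\A$ almost surely. Averages of independent copies of $\zeta$ converge to its mean, and $\A$ is closed and convex.
\end{proof}

Propositions \ref{prop:att} and \ref{prop:stat} give the lower bound in point (1) of the theorem. The local upper bound for $R_T$ follows from Proposition \ref{prop:upper}, by restricting to $|N_T|\le KT$ with Lemma \ref{lem:tight} and covering $\{|x|\le K\}$ by finitely many balls. Convexity follows from Theorem \ref{thm:exist} with $w=0$. This proves point (1).

For the rest of the section we assume (A1)--(A3), and we construct bursts. For functions on $(-\infty,0]$ with values in $\R^{\M}$, write
\[
(\varphi*k)_j(t)=\sum_i\int_{-\infty}^t\varphi_i(s)k_{ij}(t-s)\,ds,\qquad\langle\varphi,\psi\rangle=\int_{-\infty}^0\varphi(t)\cdot\psi(t)\,dt,
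\]
and, for nonnegative functions, $\K(\varphi,\psi)=\sum_j\int_{-\infty}^0\ell(\varphi_j,\psi_j)\,dt$.

\begin{definition}
A \emph{profile} is a Borel function $\varphi:(-\infty,0]\to\R_+^{\M}$ such that $e^{-t}\varphi(t)$ is bounded and $\K(\varphi):=\K(\varphi,\varphi*k)$ is finite.
\end{definition}

Profiles form a convex cone, on which $\K$ is subadditive and positively homogeneous. The next lemma shows that they can be realized at the end of a window.

\begin{lemma}\label{lem:burst}
Let $\varphi$ be a profile and $C_0=\sum_j\Phi_j(0)$. For every $\eta>0$,
\[
\liminf_{L\to\infty}\frac1L\log\P\Big(\Big|\frac{N_L}L-\int\varphi\Big|\le\eta\Big)\ge-\K(\varphi)-C_0 .
\]
\end{lemma}

\begin{proof}
Let $\tilde\P$ be the law of the Poisson process on $[0,L]$ with intensities $L\varphi_j(t-L)$. The event $B$ in the statement satisfies $\tilde\P(B)\to1$. If $\mathcal D_L$ is the relative entropy of $\tilde\P$ with respect to $\P$ on $[0,L]$, then $\log\P(B)\ge-(\mathcal D_L+1)/\tilde\P(B)$. It thus suffices to prove that $\limsup\mathcal D_L/L\le\K(\varphi)+C_0$.

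Put $\xi=\varphi*h$, so that $(\varphi*k)_j=a_j\xi_j$. Since $\K(\varphi)<\infty$, we have $a_j\xi_j>0$ almost everywhere on $\{\varphi_j>0\}$. With $Y^j_t=X^j_{L+t}$, formula \eqref{eq:dens} gives
\begin{equation}\label{eq:KL}
\frac{\mathcal D_L}L=\sum_j\int_{-L}^0\Big(\varphi_j\log\frac{\varphi_j}{a_j\xi_j}-\varphi_j+\frac{\tilde\E[\Phi_j(Y^j_t)]}L+\varphi_j\,\tilde\E\Big[\log\frac{La_j\xi_j}{\Phi_j(Y_t^j)}\Big]\Big)dt .
\end{equation}
Let $b=\sup\bar h$. Uniformly in $t\in[-L,0]$,
\[
0\le L\xi_j(t)-\tilde\E[Y_t^j]\le CLe^{-L},\qquad\operatorname{Var}(Y^j_t)\le b\,\tilde\E[Y^j_t].
\]
Hence $\Phi_j(Y^j_t)/L\to a_j\xi_j(t)$ in $L^1$ for each $t$. Since $|\tilde\E[\Phi_j(Y^j_t)]-\Phi_j(0)|\le CL\xi_j(t)$, the integral of the third term in \eqref{eq:KL} converges to $\Phi_j(0)+\int a_j\xi_j$.

In the last term we may suppose that $a_j>0$. Then $\Phi_j(z)\ge c(1+z)$ on $\R_+$ for some $c>0$. Chebyshev's inequality gives $\tilde\P(Y<\tilde\E[Y]/2)\le4b/\tilde\E[Y]$ for $Y=Y_t^j$, and therefore $\tilde\E[Y]\,\tilde\E[1/(1+Y)]\le2+4b$. So the ratio $La_j\xi_j/\Phi_j(Y^j_t)$ has a mean bounded uniformly in $t$ and $L$. Where $\xi_j(t)>0$, it tends to $1$ in probability. The mean of the positive part of its logarithm is thus bounded and tends to $0$. By dominated convergence, the integral of the last term has a nonpositive upper limit.
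\end{proof}

\begin{lemma}\label{lem:polar}
A vector $u$ belongs to $D$ if and only if $\langle\varphi,u\rangle\le\K(\varphi)$ for every profile $\varphi$. In particular $D$ is closed and convex.
\end{lemma}

\begin{proof}
Put $V(t)=v(-t;u)$ for $t\le0$. If $u\in D$, then \eqref{eq:volt} and \eqref{eq:young} give
\[
\langle\varphi,u\rangle=\langle\varphi,V\rangle-\langle\varphi*k,e^V-\ones\rangle\le\K(\varphi).
\]
Conversely, assume this inequality between $\langle\varphi,u\rangle$ and $\K(\varphi)$ for all profiles. Let $V^0=-\infty$ and
\[
V_i^{n+1}(t)=u_i+\sum_j\int_t^0k_{ij}(s-t)\big(e^{V_j^n(s)}-1\big)\,ds .
\]
Each $V^n$ with $n\ge1$ is bounded. Moreover $e^{V^n_i(t)}$ is the expectation defining $e^{v_i(-t)}$ in \eqref{eq:defv}, restricted to the event that no individual of generation $n$ is born in $[0,-t]$. Since the cluster is finite, $V^n$ increases to $V$.

Consider the directed graph with an edge $i\to j$ when $H_{ij}>0$. Let $S$ be the set of types lying on a cycle, loops included. Fix $s\le0$, and define a seed by
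\[
\varphi^0_j(t)=e^{t-s}\,\ind\{t\le s,\ j\in S\}.
\]
Every $j\in S$ has a predecessor in $S$. Hence $\varphi^0*k\ge c\,\varphi^0$ with $c>0$ independent of $s$, and $\K(2\varphi^0,\varphi^0*k)\le C$ uniformly in $s$.

Fix $n\ge1$. With coordinatewise products, set
\[
\varphi^p=(\varphi^{p-1}*k)\,e^{V^{n-p}}\quad(1\le p\le n),\qquad\varphi=2\varphi^0+\sum_{p=1}^n\varphi^p .
\]
Note that $\varphi^n=0$. With the convention $\langle\varphi^n,V^0\rangle=0$,
\begin{align*}
\K(\varphi^p,\varphi^{p-1}*k)&=\langle\varphi^p,V^{n-p}\rangle-\langle\varphi^{p-1}*k,e^{V^{n-p}}-\ones\rangle\\
&=\langle\varphi^p,V^{n-p}\rangle-\langle\varphi^{p-1},V^{n-p+1}-u\rangle .
\end{align*}
Now $\varphi*k=\varphi^0*k+\sum_{p=1}^n\varphi^{p-1}*k$. By subadditivity of $\ell$ and telescoping,
\[
\K(\varphi)\le\K(2\varphi^0,\varphi^0*k)-\langle\varphi^0,V^n\rangle+\langle\varphi-\varphi^0,u\rangle .
\]
So $\varphi$ is a profile, and the assumption gives $\langle\varphi^0,V^n\rangle\le C$ uniformly in $n$ and $s$. Let $n\to\infty$. Since $V$ is bounded below, the integrals of $V_i$ over unit intervals are bounded for every $i\in S$.

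Let $j\in S$. Choose a predecessor $i\in S$ and an integer $A$ with $\int_0^Ak_{ij}>0$. By \eqref{eq:volt}, $V_i(t)\ge-C+\int_t^0k_{ij}(t'-t)e^{V_j(t')}dt'$. Integrating over $t\in[s-1-A,s]$ gives
\begin{equation}\label{eq:locint}
\sup_{s\le0}\int_{s-1}^se^{V_j(t)}\,dt<\infty .
\end{equation}
By (A2) and \eqref{eq:volt}, $V_i$ is bounded as soon as all successors $j$ of $i$ satisfy \eqref{eq:locint}. The graph induced on $\M\setminus S$ has no cycle. An induction starting from its sinks therefore shows that $V_i$ is bounded for $i\notin S$. Then \eqref{eq:locint} holds for every type, so $V$ is bounded and $u\in D$.
\end{proof}

We can now prove the lower bound in point (2). The function $y\mapsto\inf\{\K(\varphi)\mid\int\varphi=y\}$ is nonnegative, convex and positively homogeneous. By Lemma \ref{lem:polar}, its linear minorants are exactly the elements of $D$. Its lower semicontinuous envelope is therefore $J$.

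Let $\mathcal I(Q,x)<\infty$, let $y=x-m(Q)$, and let $\eps\in(0,1/3)$. Choose a profile $\varphi$ with $|\int\varphi-y|\le\eps$ and $\K(\varphi)\le J(y)+\eps$. We apply Lemma \ref{lem:glue} to two blocks.
\begin{itemize}
\item The first has length $(1-3\eps)T$. It is given by Propositions \ref{prop:att} and \ref{prop:stat} for $(Q,m(Q),\Ent(Q))$.
\item The second has length $\eps T$. It is given by Lemma \ref{lem:burst} for the profile $\varphi/\eps$ and $\eta=1$.
\end{itemize}
The constant $K$ depends on $\eps$, but $\delta\to0$ as $T\to\infty$. We obtain events $B_T$ with
\[
\liminf_T\frac1T\log\P(B_T)\ge-\Ent(Q)-J(y)-O(\eps).
\]
For large $T$, the pair $(R_T,N_T/T)$ is within $O(\eps)$ of $(Q,x)$ on $B_T$. This is the local lower bound. Proposition \ref{prop:upper} and Lemmas \ref{lem:local} and \ref{lem:tight} complete the proof. Convexity of $\mathcal I$ follows from that of $\Ent$ and $J$. \qed

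\subsection{Proof of Corollary \ref{cor}}

$\bm{(1):}$ By contraction, $I_w(Q,y)=\Ent(Q)+J_w(y-w\cdot m(Q))$, where $J_w(s)=\inf\{J(z)\mid w\cdot z=s\}$. The function $J_w$ is convex and has compact level sets. By Lemma \ref{lem:polar}, $J^*$ is $0$ on $D$ and $\infty$ elsewhere. So $J_w^*(\theta)=J^*(\theta w)$ is $0$ for $\theta\le\theta_c(w)$ and $\infty$ otherwise. Thus $J_w(s)=\theta_c(w)s$ for $s\ge0$, and $J_w(s)=\infty$ for $s<0$.

$\bm{(2):}$ We have $I^*(u)=\sup_Q\{u\cdot m(Q)-\Ent(Q)\}+J^*(u)$. For $u\notin D$, the lower bound in the LDP gives $\Lambda(u)=\infty$. Let $u\in\mathring D$, and choose $\eta>0$ with $u+\eta\ones\in D$. Take $g^j_t=v_j(T-t;u+\eta\ones)$. Equation \eqref{eq:exact} and (A3) give, for every $\eps>0$,
\[
Z_g\ge(u+\eta\ones)\cdot N_T-C_\eps T-C\eps|N_T| .
\]
For $\eps$ small, \eqref{eq:mart} yields $\E[e^{u\cdot N_T}]\le e^{CT}$. The same holds for $pu$ with $p>1$ close to $1$. Varadhan's lemma \cite[Theorem 4.3.1]{DZ} then gives $\Lambda(u)=I^*(u)<\infty$. Finally $I=I^{**}$, and by convexity the supremum defining $I^{**}$ may be restricted to the interior of the domain of $I^*$, which is $\mathring D$.

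$\bm{(3):}$ The cluster representation gives $\log\E[e^{u\cdot N_T}]=\sum_j\mu_j\int_0^T(e^{v_j(t)}-1)\,dt$. Since $pu\in D$ for some $p>1$, uniform integrability shows that $v_j(t)\to\L_j(u)$. \qed

\section{Condensation}\label{sec:cond}

\subsection{Main results on condensation}

We say that condensation occurs at $x$ if $I(x)<\infty$ and every minimizer $Q$ of $\mathcal I(\cdot,x)$ satisfies $m(Q)\ne x$. The rate function of a single-type linear process is strictly convex \cite{BT}. The next theorem shows that a threshold in the link changes this picture.

\begin{theorem}\label{thm:cond}
Let $M=1$. Let $h\ge0$ be bounded and nonincreasing, with $\alpha=\int h\in(0,1)$ and $\beta=\int th(t)\,dt<\infty$. Let $\Phi$ be positive, nondecreasing and $1$-Lipschitz on $\R_+$, with $\Phi(z)/z\to1$. Suppose that $b=\lim_{z\to\infty}(z-\Phi(z))\in(-\infty,\infty]$ satisfies
\begin{equation}\label{eq:thr}
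b\,\sup_{\delta>0}\,\delta\, r(\delta)>\Phi(0)\beta+\alpha^2/2 .
\end{equation}
Then there is $\bar x<\infty$ such that the following holds for every $x>\bar x$, with $u_c$ as in \eqref{eq:uc}.
\begin{enumerate}
\item Every minimizer $Q$ of $\mathcal I(\cdot,x)$ has $m(Q)\le\bar x$, and $I(x)=I(\bar x)+u_c(x-\bar x)$.
\item Let $\eps>0$. Conditionally on $N_T\ge xT$, with probability tending to one, some union of at most $\eps T$ unit intervals contains at least $(x-\bar x-\eps)T$ of the points of $N$ in $[0,T]$.
\end{enumerate}
\end{theorem}

\begin{remark}
For any such $h$, the theorem applies to $\Phi(z)=\log(1+e^{z-b})$ and to $\Phi(z)=\max(\mu,z-b)$, with $\mu>0$, as soon as $b$ is large. These processes satisfy the contraction condition of \cite{BM}. We do not claim that \eqref{eq:thr} is necessary.
\end{remark}

With several types, a burst placed just before time $T$ has descendants that are not counted. The Laplace transform of the total progeny does not see this effect, but $D$ does.

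\begin{proposition}\label{prop:end}
Let $M=2$, $h_{11}(t)=\frac12e^{-t}$, $h_{12}(t)=\frac1{10}e^{-t/20}$, $h_{21}=h_{22}=0$ and $\Phi_2(z)=1+z$.
\begin{enumerate}
\item If $\Phi_1(z)=1+z$, then $\L(1,-1)$ is finite but $(1,-1)\notin D$. The rate function $I$ of $N_T/T$ is not the Legendre transform of $u\mapsto\sum_j(e^{\L_j(u)}-1)$.
\item There is a nondecreasing $1$-Lipschitz link $\Phi_1\ge1$ for which $N_T/T$ satisfies no LDP at speed $T$, although (A1) and (A2) hold.
\end{enumerate}
\end{proposition}

\begin{remark}
Point (2) shows that Theorem \ref{thm:exist} does not extend to the vector of counts, and that (A3) cannot simply be dropped from Theorem \ref{thm:rate}(2).
\end{remark}

\subsection{Proof of Theorem \ref{thm:cond}}

$\bm{(1):}$ Assumptions (A1)--(A3) hold. By Corollary \ref{cor},
\begin{equation}\label{eq:var}
I(x)=u_cx+\min\{\Ent(Q)-u_cm(Q)\mid m(Q)\le x\},\qquad x\ge0 .
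\end{equation}
The minimum is finite, since the empty configuration has entropy $\Phi(0)$. Let $Q$ be a minimizer, with stochastic intensity $q$ and mean $m=m(Q)$. Let $\psi(z)=\Phi(z)-z$, which is nonincreasing, and let $\bar\lambda_t=\Phi(X_t)/\alpha$. Since $\E_Q[q]=m$ and $\E_Q[X_0]=\alpha m$,
\begin{equation}\label{eq:crit}
\E_Q[\ell(q,\lambda_0)]-u_cm=\E_Q[\ell(q,\bar\lambda_0)]-(1/\alpha-1)\,\E_Q[\psi(X_0)].
\end{equation}

We first show that $q\le\bar\lambda_0$ almost surely. Give the points $t$ of $\omega\sim Q$ independent uniform marks $U_t$. Let $\omega^{(0)}=\omega$, and let $\omega^{(n+1)}$ consist of the points $t$ of $\omega$ such that
\[
U_t\le\Big(1\wedge\frac{\bar\lambda_t(\omega)}{q_t}\Big)\frac{\bar\lambda_t(\omega^{(n)})}{\bar\lambda_t(\omega)} .
\]
Since $\Phi$ is nondecreasing and continuous, $\omega^{(n)}$ decreases to a stationary process $\omega'$ which is a fixed point of this rule. In the filtration of the marked process, $\omega'$ has intensity
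\[
q'_t=\big(q_t\wedge\bar\lambda_t(\omega)\big)\,\bar\lambda_t(\omega')/\bar\lambda_t(\omega).
\]
By homogeneity of $\ell$, and because $\omega'\subset\omega$,
\[
\ell\big(q_0',\bar\lambda_0(\omega')\big)\le\ell\big(q,\bar\lambda_0(\omega)\big)\,\ind\{q\le\bar\lambda_0(\omega)\},\qquad\psi(X_0(\omega'))\ge\psi(X_0(\omega)).
\]
The law $Q'$ of $\omega'$ has $m(Q')\le m$. By Lemma \ref{lem:dual} and \eqref{eq:young}, $\Ent(Q')\le\E[\ell(q'_0,\lambda_0(\omega'))]$. Identity \eqref{eq:crit} also holds for $(\omega',q'_0)$. If $Q(q>\bar\lambda_0)$ were positive, then $Q'$ would give a strictly smaller value in \eqref{eq:var}. This proves the claim.

We now bound $m$. Let $Y_t=\int_{(-\infty,t)}r(t-s)\,\omega(ds)$. This stationary process has mean $\beta m$. It jumps by $\alpha$ at each point, and otherwise decreases at rate $X_t$. Let $F(y)=\int_0^y(z\wedge n)\,dz$. It is Lipschitz and satisfies $F(y+\alpha)-F(y)\le\alpha(y\wedge n)+\alpha^2/2$. Stationarity and $\alpha q\le\Phi(X_0)$ give
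\[
0=\E_Q\big[q\big(F(Y_0+\alpha)-F(Y_0)\big)-X_0(Y_0\wedge n)\big]\le\E_Q\big[(Y_0\wedge n)\psi(X_0)\big]+\frac{\alpha^2m}2 .
\]
By \eqref{eq:thr}, there are $B\in(0,b)$ and $\delta>0$ such that
\[
\kappa:=B\delta r(\delta)-\Phi(0)\beta-\alpha^2/2>0 .
\]
Then $h(\delta)>0$. Choose $K>0$ such that $\psi\le-B$ on $(K,\infty)$. Then $\psi(z)\le\Phi(0)-B\,\ind\{z>K\}$, and letting $n\to\infty$ yields
\[
B\,\E_Q\big[Y_0\,\ind\{X_0>K\}\big]\le\big(\Phi(0)\beta+\alpha^2/2\big)\,m .
\]
With $\nu=\omega([-\delta,0))$, we have $Y_0\ge r(\delta)\nu$ and $X_0\ge h(\delta)\nu$. The left side is therefore at least $Br(\delta)(\delta m-K/h(\delta))$. Hence
\[
m\le\bar x:=\frac{BKr(\delta)}{\kappa\,h(\delta)} .
\]
This bound does not depend on $x$. The minimum in \eqref{eq:var} is thus constant for $x\ge\bar x$.

$\bm{(2):}$ For an integer $n$, let $f(\omega)=\omega([0,1])\wedge n$. This function is bounded and upper semicontinuous, so the set
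\[
\mathcal C=\{(Q,y)\mid y\ge x,\ Q(f)\ge\bar x+\eps\}\cup\{(Q,y)\mid y\ge x+1\}
\]
is closed. By point (1), $\mathcal I>I(x)$ on $\mathcal C$. Since $\mathcal I$ is good, $\inf_{\mathcal C}\mathcal I>I(x)$. On the other hand, $\P(N_T\ge xT)\ge e^{-(I(x)+o(1))T}$ because $I$ is continuous at $x$. With conditional probability tending to one, we thus have $N_T<(x+1)T$ and $R_T(f)<\bar x+\eps$.

On this event, write $\omega=N_{|[0,T]}$. There is $s\in[0,1]$ such that
\[
\sum_{p\ge0}\omega([s+p,s+p+1])\wedge n\le(\bar x+\eps)T .
\]
Take $[0,1]$ together with those intervals $[s+p,s+p+1]$ that contain more than $n$ points. At most $(\bar x+\eps)T$ points lie outside their union. Their number is at most $1+2(x+1)T/n$, which is less than $\eps T$ for $n$ and $T$ large. \qed

\subsection{Proof of Proposition \ref{prop:end}}

$\bm{(1):}$ Let $u=(1,-1)$. Individuals of type $2$ have no children, and $H_{12}=2$. Given that $G^1$ has $n$ individuals of type $1$, the mean of $e^{u\cdot\card(G^1)}$ is $\exp(n-2n(1-e^{-1}))\le1$. So $\L(u)$ is finite.

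Suppose that $u\in D$. Then $v_2=-1$, and \eqref{eq:volt} reads
\[
v_1(t)=1-2(1-e^{-1})(1-e^{-t/20})+z(t),\qquad z(t)=\frac12\int_0^te^{s-t}\big(e^{v_1(s)}-1\big)\,ds .
\]
On $[0,5]$ we have $v_1\ge y:=\frac12+z$. Using $y\le e^{y-1}$, we get
\[
y'=-z+\tfrac12(e^{v_1}-1)\ge\tfrac12e^y-y\ge(\tfrac12-e^{-1})e^y,\qquad y(0)=\tfrac12 .
\]
Thus $y$ blows up by time $e^{-1/2}/(\frac12-e^{-1})<5$, a contradiction. Hence $u\notin D$ and $I^*(u)=\infty$. The double Legendre transform of $\sum_j(e^{\L_j}-1)$ is at most that function itself, so it is not $+\infty$ at $u$. The last assertion follows.

$\bm{(2):}$ Let $J$ be the function associated with the process of point (1). Since $(1,-1)$ lies outside the closed convex set $D$, homogeneity provides $z\in\R_+^2$ with $z_1-z_2\ge J(z)+7$.

Consider links $\Phi_1$ with $\Phi_1(0)=1$ that are piecewise affine, with finitely many pieces of slope $0$ or $1$. Theorem \ref{thm:rate}(2) applies to each of them. If the last slope is $1$, the empty configuration gives $I(z)\le2+J(z)$. For large $T$ we then have
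\begin{equation}\label{eq:osc1}
\tfrac1T\log\P(|N_T/T-z|\le1)\ge-J(z)-3 .
\end{equation}
If the last slope is $0$, the Laplace domain is $\R^2$, so $I(x)=\min\{\Ent(Q)\mid m(Q)=x\}$. Lemma \ref{lem:dual} with $\gamma=(0,-1)$ gives
\[
I(x)\ge-x_2+(1-e^{-1})(1+2x_1)\ge x_1-x_2,\qquad x\in\R_+^2.
\]
For large $T$ we then have
\begin{equation}\label{eq:osc2}
\tfrac1T\log\P(|N_T/T-z|<2)\le-J(z)-4 .
\end{equation}
By \eqref{eq:dens}, both probabilities depend only on the restriction of $\Phi_1$ to $[0,(|z|+2)T]$. We can therefore build $\Phi_1$ inductively, alternating the slopes $1$ and $0$ on longer and longer intervals, so that each of \eqref{eq:osc1} and \eqref{eq:osc2} holds along a sequence $T\to\infty$. Under an LDP, the upper limit for the closed ball would be at most the lower limit for the larger open ball. This is a contradiction. \qed

\appendix

\section{Technical results}\label{app}

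\subsection{Likelihoods and entropy}

We use two standard facts; see \cite{Jacod}. Consider a simple point process on $[0,T]$ with finitely many points and with intensities $\lambda^j_t$. With respect to Lebesgue measure on the ordered times and counting measure on their number and types, it has density
\begin{equation}\label{eq:dens}
p_T(\omega)=\prod_{(j,t)\in\omega}\lambda^j_t(\omega)\ \exp\Big(-\sum_j\int_0^T\lambda_t^j(\omega)\,dt\Big).
\end{equation}
The same formula holds conditionally on an initial $\sigma$-field. We reserve the notation $p_T$ for the Hawkes process $N$. Moreover, for bounded predictable $g$,
\begin{equation}\label{eq:mart}
\E\big[e^{Z_g}\big]\le1,\qquad Z_g=\sum_j\Big(\int_{[0,T]}g_t^j\,N^j(dt)-\int_0^T\lambda^j_t\big(e^{g^j_t}-1\big)\,dt\Big).
\end{equation}

\begin{lemma}\label{lem:dual}
Let $Q$ be stationary and carried by simple configurations, with $m(Q)$ finite. Then
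\[
\Ent(Q)=\sup_\gamma\sum_j\Big(Q_0^j(\gamma_j)-\E_Q\big[\lambda_0^j(e^{\gamma_j}-1)\big]\Big).
\]
Here each $\gamma_j$ is a bounded continuous function of finitely many integrals $\int f\,d\omega$, with $f$ continuous and compactly supported in $\M\times(-\infty,0)$.
\end{lemma}

\begin{proof}
First let $\gamma_j$ range over all bounded $\mathcal F_-$-measurable functions. If the densities $q^j$ exist, the identity follows from \eqref{eq:young} by truncating $\log(q^j/\lambda^j_0)$. Otherwise, large multiples of the indicator of a $Q$-null set charged by some $Q_0^j$ make the supremum infinite. The integrals $\int f\,d\omega$ generate $\mathcal F_-$. Hence every bounded $\mathcal F_-$-measurable function is a limit in $L^1(Q^j_0+\lambda_0^jQ)$ of uniformly bounded functions of the stated form.
\end{proof}

\subsection{Local bounds and exponential tightness}

Let $(Y_T)$ be random elements of a Polish space. The \emph{upper local exponent} at $y$ is
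\[
\lim_{\eta\to0}\limsup_{T\to\infty}\frac1T\log\P\big(\operatorname{dist}(Y_T,y)<\eta\big).
\]
The \emph{lower local exponent} is defined in the same way with $\liminf$.

\begin{lemma}[{\cite[Theorem 4.1.11 and Lemma 1.2.18]{DZ}}]\label{lem:local}
If $(Y_T)$ is exponentially tight and both local exponents equal $-I(y)$ at every $y$, then $(Y_T)$ satisfies the LDP with good rate function $I$.
\end{lemma}

The moment bound below also follows from \cite{Leblanc24,Leblanc25} by domination. We include a short proof.

\begin{lemma}\label{lem:tight}
Under (A1), the process $N$ does not explode, and there are $c,C>0$ such that $\E[e^{c|N_T|}]\le e^{CT}$ for all $T$. The family $(R_T,N_T/T)$ is exponentially tight.
\end{lemma}

\begin{proof}
Let $k^\eps_{ij}=k_{ij}+\eps|h_{ij}|$, with $\eps>0$ so small that the matrix $\H^\eps$ of their integrals has spectral radius less than one. By definition of $a_j^\pm$,
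\[
\lambda^j_t\le C+\sum_i\int_{(0,t)}k^\eps_{ij}(t-s)\,N^i(ds).
\]
Thus $N$ can be constructed by thinning a subcritical linear Hawkes process. Let $p=(\Id-\H^\eps)^{-1}\ones$, and take the constant $g=\delta p$ in \eqref{eq:mart}. Then
\[
Z_g\ge\big(\delta p-\H^\eps(e^{\delta p}-\ones)\big)\cdot N_T-CT=\big(\delta\ones+O(\delta^2)\big)\cdot N_T-CT .
\]
For small $\delta>0$, this gives the moment bound. Finally, if $|N_T|\le KT$, then $R_T$ belongs to the compact set of those $Q$ for which $\E_Q|\omega((-n,n))|\le2nK$ for every $n\ge1$.
\end{proof}

\end{document}
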